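# SEDCHO: High Order Exact Dynamic Consensus under Arbitrary Switching of Strongly Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how a group of agents can track, with zero error, the average of their local signals and its first $m$ derivatives. The EDCHO protocol does so on a fixed connected undirected graph, given a bound on the $(m+1)$-th derivatives of the signal differences. We propose a protocol which does so globally and in finite time under arbitrary measurable switching, provided that the graph is strongly connected at all times and that a bound on the number of agents is also known. On undirected graphs, each agent broadcasts two scalars, whatever the order. On directed graphs, balanced or not, each agent broadcasts three scalars and must know its current out-degree. As in EDCHO, a zero-sum initialization is required. The gains are given in closed form, and the error under bounded measurement noise has the same order as in Levant's differentiator. We also show that a new protocol is needed: for each $m\ge1$ there is a network size for which no choice of gains makes EDCHO converge under every switching among connected undirected graphs.

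## 1 Introduction

Dynamic average consensus lets a network follow the average of signals which are only known locally. It is a building block for distributed estimation, optimization and formation control [4]. In many of these applications links appear and disappear persistently, and some work in one direction only.

Linear protocols tolerate switching balanced digraphs [5], but leave a steady-state error for general signals. First order sliding modes remove this error on undirected graphs [6, 7], at the price of a bound on the first derivatives and of a discontinuous derivative of the estimate. Aldana-López, Aragüés and Sagüés avoided both drawbacks with EDCHO [1], a distributed form of Levant's differentiator [8]. Their main theorem states that, on a fixed connected undirected graph, some gains give exact consensus of any order in finite time.

Two later works strengthen that theorem. REDCHO [2] removes the constraint on the initial conditions, and so recovers from isolated changes in the network. It leaves persistent fast changes as an open question. Aldana-López [3] proves global convergence of both protocols with a Lyapunov function, and obtains gains through a sequence of numerical optimization problems. This is the strongest result we know of. Its graph is still fixed and undirected, and its Lyapunov function depends on that graph.

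### 1.1 Contributions

We propose Switching EDCHO (SEDCHO). Theorem 8 extends the conclusion of [1, Theorem 7] from one undirected graph to arbitrary switching among all strongly connected digraphs, with no dwell time and no balance condition. The class of signals is that of [1], and the error system remains a homogeneous high order sliding mode. The gains are explicit functions of the order, the signal bound and a bound on the number of agents. The cost is one additional broadcast scalar for undirected graphs, and two additional scalars plus knowledge of the out-degree for directed ones. Theorem 9 shows that retuning EDCHO cannot give this guarantee, even for undirected graphs.

Several ingredients come from earlier work. Surplus variables for averaging on digraphs are due to Cai and Ishii [9, 10]. Scaling an observer by an auxiliary state is a classical idea [11], used for centralized finite-time observers in [12, 13]. A Lyapunov function of maximum type is used for Levant's differentiator in [14]. The new element here is a distributed law which keeps the scales of all agents nearly equal and drives them to zero together with the error.

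Sections 2 and 3 state the problem, the protocol and the results. Sections 4 to 6 prove Theorem 8, and Section 7 proves Theorem 9.

### 1.2 Notation

The order is $m\ge0$, and $r=m+1$. For a vector $z$, $|z|$ is the maximum norm, $\|z\|$ the Euclidean norm, $\|z\|_1$ the 1-norm, and $\operatorname{osc}z=\max_iz_i-\min_iz_i$. The vector of ones is $\mathbf 1$. We write $\lceil z\rfloor^a=|z|^a\operatorname{sign}z$ for scalars, and apply it entrywise to vectors. The map $\operatorname{sat}_a$ is the projection onto $[-a,a]$, and $\mathbb I[\cdot]$ is $1$ if its argument holds and $0$ otherwise.

## 2 Problem statement

Consider $n\ge2$ agents. Agent $i$ has a signal $u_i(t)\in\mathbb R$ and outputs $y_{i,0},\dots,y_{i,m}$. Let $\bar u=\frac1n\sum_iu_i$. Set $a_{ij}(t)=1$ if $i$ receives from $j\neq i$ at time $t$, and $a_{ij}(t)=0$ otherwise. This defines a graph $\mathcal G(t)$, with in-neighbors $\mathcal N_i(t)=\{j:a_{ij}(t)=1\}$ and out-degrees $d_i(t)=\sum_ja_{ji}(t)$.

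**Definition 1 ([1]).** Exact Dynamic Consensus (EDC) is achieved if, for some $T\ge0$, $y_{i,\mu}(t)=\bar u^{(\mu)}(t)$ for all $i$, all $0\le\mu\le m$ and all $t\ge t_0+T$.

**Assumption 2.** The functions $a_{ij}$ are measurable, $\mathcal G(t)$ is strongly connected for every $t$, and an integer $N\ge n$ is known. Moreover, one of the following holds:

- **(U)** every $\mathcal G(t)$ is undirected;
- **(D)** each agent $i$ knows $d_i(t)$.

For balanced digraphs (D) is automatic, since $d_i(t)$ is then the number of in-neighbors.

**Assumption 3.** Each $u_i^{(m)}$ is locally absolutely continuous, and $|u_i^{(m+1)}-\bar u^{(m+1)}|\le L$ almost everywhere, with known $L>0$.

**Problem 4.** Design a protocol which achieves EDC under Assumptions 2 and 3, with messages whose size is independent of $m$ and $n$.

**Remark 5.** Joint connectivity over time would not suffice. Suppose that, on each of a sequence of disjoint intervals tending to infinity, some proper nonempty group of agents receives nothing from the others. On each interval, either keep all signals at zero or give a small smooth bump to one agent outside the group. A causal protocol produces the same outputs in the group during that interval in both cases, while $\bar u$ differs. Choosing each time an option which causes an error rules out EDC.

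## 3 The SEDCHO algorithm

Agent $i$ has states $x_{i,\mu}$, surpluses $s_{i,\mu}$ ($0\le\mu\le m$) and a scale $\rho_i$. As in [1], its outputs are
$$y_{i,\mu}=u_i^{(\mu)}-x_{i,\mu}.$$
The dynamics use only a measurement $u_i+\nu_i$ of the signal, where the noise $\nu_i$ is measurable and $|\nu_i(t)|\le\varepsilon$. The bound $\varepsilon\geq0$ need not be known. The agent broadcasts $\hat y_i=u_i+\nu_i-x_{i,0}$, $\rho_i$ and $s_{i,0}$. Let
$$\varphi_\mu(e,\rho)=\rho^{m-\mu}\operatorname{sat}_{8\ell}(e/\rho^{r})\ \text{ for }\rho>0,\qquad \varphi_\mu(e,\rho)=0\ \text{ for }\rho\le0,$$
and $e_i=\max\{|s_{i,0}|,\ \max_{j\in\mathcal N_i}|\hat y_i-\hat y_j|\}$. With $x_{i,m+1}=s_{i,m+1}=0$, the protocol is
$$
\begin{aligned}
v_{i,\mu}&=\sum_ja_{ij}\,\varphi_\mu\big(\hat y_i-\hat y_j,\max\{\rho_i,\rho_j\}\big)-\beta\,\varphi_\mu(s_{i,0},\rho_i),\\
\dot x_{i,\mu}&=x_{i,\mu+1}+k_\mu v_{i,\mu},\\
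\dot s_{i,\mu}&=s_{i,\mu+1}+k_\mu\Big(v_{i,\mu}-d_i\varphi_\mu(s_{i,0},\rho_i)+\sum_ja_{ij}\varphi_\mu(s_{j,0},\rho_j)\Big),\\
\dot\rho_i&=-\frac1r+\Gamma\,\mathbb I\Big[\rho_i<\Big(\frac{e_i}{8\ell}\Big)^{1/r}\Big]+2N\Gamma\,\mathbb I\Big[\rho_i<\theta\max_{j\in\mathcal N_i}\rho_j\Big].
\end{aligned}\tag{1}
$$
In case (U), the third line is replaced by $s_{i,\mu}\equiv0$, and only $\hat y_i$ and $\rho_i$ are sent.

The parameters are as follows. In case (U), let $b=N^{-2}$ and $\beta=0$. In case (D), let
$$\delta=\frac2{(N+1)!},\qquad\beta=\frac{\delta^2}{6N^2},\qquad b=\beta\delta.$$
In both cases,
$$
\begin{gathered}
h_\mu=8^{\mu(2m+1-\mu)/2},\qquad \ell=\frac L{h_m},\qquad K=\frac{8^r}{b^2},\qquad k_\mu=Kh_\mu,\\
H=\frac{24NK}b,\qquad\Gamma=5NH,\qquad\Delta=\frac1{rH},\qquad\theta=1-\frac\Delta{N^2}.
\end{gathered}\tag{2}
$$

**Assumption 6.** $\sum_i\big(x_{i,\mu}(t_0)-s_{i,\mu}(t_0)\big)=0$ for every $\mu$, and $\rho_i(t_0)\ge0$ for every $i$.

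This holds, for instance, if all states start at zero.

**Remark 7.** Solutions are understood in the sense of Filippov [15]. The equations for $x_{i,\mu}$ and $s_{i,\mu}$ with $\mu<m$ are continuous in the state. For $\rho=(|e|/8\ell)^{1/r}$, the term $\varphi_\mu(e,\rho)$ is a constant multiple of $\lceil e\rfloor^{(m-\mu)/r}$. Thus EDCHO,
$$\dot x_{i,\mu}=x_{i,\mu+1}+k_\mu\sum_ja_{ij}\lceil y_{i,0}-y_{j,0}\rfloor^{(m-\mu)/r},\tag{3}$$
corresponds to letting each edge use its own scale. In (1), the first indicator raises a scale which is too small for the local error, and the second raises a scale which lags behind a neighbor.

Let $\tilde Y_\mu=(y_{i,\mu}-\bar u^{(\mu)})_{i=1}^n$ and $S_\mu=(s_{i,\mu})_{i=1}^n$. The error is $\zeta_\mu=\tilde Y_\mu$ in case (U), and $\zeta_\mu=(\tilde Y_\mu,S_\mu)$ in case (D). With $\bar\rho=\max_i\rho_i$, its size is measured by
$$\Omega(t)=\max\Big\{\bar\rho(t),\ \max_{0\le\mu\le m}\big(|\zeta_\mu(t)|/L\big)^{1/(r-\mu)}\Big\}.$$
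Our main result is the following.

**Theorem 8.** *Let Assumptions 2, 3 and 6 hold. There is a constant $C$, depending only on $m$ and $N$, such that every solution of (1)–(2) extends to $[t_0,\infty)$ and has the following properties.*

1. *If $\varepsilon=0$, EDC is achieved with $T\le C\,\Omega(t_0)$, and $\Omega(t)\le C\,\Omega(t_0)$ for all $t\ge t_0$.*
2. *For every $\varepsilon\ge0$, all $i,\mu$ and all $t\ge t_0+C\,\Omega(t_0)$,*
$$|y_{i,\mu}(t)-\bar u^{(\mu)}(t)|\le C\,L^{\frac\mu{m+1}}\,\varepsilon^{\frac{m+1-\mu}{m+1}}.$$
3. *If $\varepsilon=0$, all scales start at the same value $\rho_*>0$, and $|\zeta_\mu(t_0)|\le b\ell\rho_*^{\,r-\mu}$ for all $\mu$, then EDC is achieved with $T=(m+1)\rho_*$.*

The exponents in item 2 are those of the centralized differentiator [8]. The next result explains why (3) has to be modified.

**Theorem 9.** *For every $m\ge1$ there is $n$ with the following property. For any gains $k_0,\dots,k_m>0$, there is a piecewise constant $\mathcal G(t)$ on $n$ nodes, undirected and connected at all times, for which EDCHO (3) with $u_1=\dots=u_n=0$ has an unbounded solution. Its initial state satisfies $\sum_ix_{i,\mu}(t_0)=0$ for all $\mu$, and can be taken arbitrarily small.*

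## 4 Towards convergence of SEDCHO

In Sections 4 to 6, the constants $C_0,C_1,\dots$ and those implied by $O(\cdot)$ depend only on $m$ and $N$. The right-hand side of (1) is measurable and locally bounded, so solutions exist locally [15]. The error satisfies
$$\dot\zeta_\mu=\zeta_{\mu+1}-k_\mu F_\mu,\qquad0\le\mu\le m.\tag{4}$$
Here $F_\mu$ collects the correction terms of (1). The vector $\zeta_{m+1}$ has entries $u_i^{(m+1)}-\bar u^{(m+1)}$, followed by $n$ zeros in case (D). Hence $|\zeta_{m+1}|\le L$.

Let $E$ be the space of zero-sum vectors of $\mathbb R^n$ in case (U), and of $\mathbb R^{2n}$ in case (D). Then $F_\mu\in E$. In case (U) this holds because $\varphi_\mu$ is odd in $e$. In case (D) the terms $v_{i,\mu}$ cancel, and the remaining ones cancel because $d_j=\sum_ia_{ij}$. Also $\zeta_{m+1}\in E$, and Assumption 6 gives $\zeta_\mu(t_0)\in E$. Therefore $\zeta_\mu(t)\in E$ for all $t$.

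Each entry of $F_\mu$ is a linear combination of terms $\varphi_\mu(e,\rho_l)$, where $e$ is some $\hat y_i-\hat y_j$ or $s_{i,0}$. The absolute values of the coefficients add up to at most $3N$. Thus
$$|F_\mu|\le24N\ell\,\bar\rho^{\,m-\mu},\tag{5}$$
with $0^0=1$. Both (5) and $F_\mu\in E$ are preserved by Filippov convexification. The exact value of $F_\mu$ will only be needed where all scales are positive, and there it is continuous in the state.

Let $R=\frac1n\sum_i\rho_i$. Call an instant *saturated* if $e_i>8\ell\rho_i^r$ for some $i$.

**Lemma 10.** *Every solution extends to $[t_0,\infty)$, keeps $\rho_i\ge0$, and satisfies the following.*

1. *$\Omega(t')\le C_0\big(\Omega(t)+t'-t\big)$ for $t'\ge t$, where $C_0\geq1$.*
2. *$\dot R\ge-1/r$ almost everywhere, and $\dot R\ge4H$ at almost every saturated instant.*
3. *There is $t_s\in[t_0,t_0+\bar\rho(t_0)]$ such that $|\rho_i-R|\le\Delta R$ for all $i$ and all $t\ge t_s$. If the initial scales are equal, one can take $t_s=t_0$.*

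**Proof.** If $\rho_i<0$, the first indicator is active and $\dot\rho_i>0$. Hence the scales stay nonnegative. If $\bar\rho>0$, every agent attaining the maximum has $\rho_i>\theta\rho_j$ for all $j$. Thus $\dot{\bar\rho}\le\Gamma-1/r$ almost everywhere. Integrating (4) from $\mu=m$ downwards with (5) gives item 1, which excludes finite escape times. Item 2 follows by averaging the last line of (1), since $\Gamma/n-1/r\ge4H$.

For item 3, let $J=\bar\rho-(1+\Delta/N)R$. By Bernoulli's inequality,
$$\theta^{N-1}\Big(1+\frac\Delta N\Big)\ge1+\frac\Delta{N^2}-\frac{(N-1)\Delta^2}{N^3}\ge1.$$
So $J>0$ implies $\min_i\rho_i\le R<\theta^{n-1}\bar\rho$. There is a directed path with at most $n-1$ arcs from an agent of largest scale to one of smallest scale. One of its arcs $j\to i$ must have $\rho_i<\theta\rho_j$. Consequently $\dot R\ge2\Gamma-1/r$ and $\dot J\le-\Gamma$ almost everywhere on $\{J>0\}$.

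It follows that $J\le0$ from some $t_s\le t_0+\bar\rho(t_0)$ onwards, with $t_s=t_0$ for equal initial scales. Finally, $J\le0$ gives $\bar\rho-\min_i\rho_i\le n(\bar\rho-R)\le\Delta R$. ∎

## 5 Contraction property of SEDCHO

At unsaturated instants with nearly equal positive scales, all the $F_\mu$ are close to multiples of one vector, which is linear in $\zeta_0$. We first treat that linear map, and then the whole chain.

### 5.1 Contraction for the first order linear system

Let $(Qy)_i=\sum_ja_{ij}(y_i-y_j)$ and $(Ms)_i=d_is_i-\sum_ja_{ij}s_j$. Replacing each $\varphi_\mu(e,\rho_l)$ by the noise-free value of $e$ turns $F_\mu$ into $A\zeta_0$, where $A=A(t):E\to E$ is
$$Ay=Qy\ \text{ in case (U)},\qquad A(y,s)=(Qy-\beta s,\ Ms-Qy+\beta s)\ \text{ in case (D)}.$$

**Lemma 11.** *There is a function $W:E\to\mathbb R$, positively homogeneous of degree one and $1$-Lipschitz for $|\cdot|$, such that for every admissible graph and every $\zeta\in E$,*
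$$W(\zeta)\ge b|\zeta|,\qquad W(\zeta-\tau A\zeta)\le(1-b\tau)W(\zeta)+o(\tau)\quad\text{as }\tau\downarrow0.$$

The proof is in Appendix A.

### 5.2 Contraction for arbitrary order

When $R>0$, define
$$p_\mu=\frac{\zeta_\mu}{\ell h_\mu R^{r-\mu}},\qquad q_0=p_0,\qquad q_\mu=p_\mu-p_{\mu-1}\quad(1\le\mu\le m),$$
$$V=\max\big\{W(q_0)/b,\ 3^{-1}|q_1|,\ \dots,\ 3^{-m}|q_m|\big\}.$$
Since $p_{\mu-1}=q_0+\dots+q_{\mu-1}$,
$$|q_\mu|\le3^\mu V\quad(0\le\mu\le m),\qquad|p_{\mu-1}|\le\tfrac12\,3^\mu V\quad(1\le\mu\le r).\tag{6}$$
Let $R_\varepsilon=(H\varepsilon/\ell)^{1/r}$.

**Lemma 12.** *For almost every $t\ge t_s$ with $R(t)>R_\varepsilon$:*

1. *if $V\ge1$, then $R\dot V\le-\big(1+\tfrac14\max\{\dot R,0\}\big)V$;*
2. *if $V\le1$, then $\dot{\bar\rho}=-1/r$.*

**Proof.** For each argument $e$ of $\varphi_\mu$, split $e/(\ell R^r)=e'+e''$ into its noise-free part and its noise part. Then $|e'|\le2|q_0|\le2V$ and $|e''|\le2/H$. Lemma 10 and $r\Delta=1/H$ give
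$$\big|(R/\rho_l)^{\mu+1}-1\big|\le2/H\le1\qquad\text{for all }l,\mu.\tag{7}$$
If $V\le1$, then $e_i\le3\ell R^r<8\ell\rho_i^r$ for every $i$. Both indicators thus vanish at an agent of largest scale, which proves item 2.

Now let $V\ge1$, and put $f_\mu=F_\mu/(\ell R^{m-\mu})$. Each of its terms is
$$\frac{\varphi_\mu(e,\rho_l)}{\ell R^{m-\mu}}=\chi\,(R/\rho_l)^{\mu+1}(e'+e''),$$
where $\chi\in[0,1]$, and $\chi=1$ at unsaturated instants. By (7), this differs from $e'$ by at most $8V/H$ at unsaturated instants, and by at most $8V$ always. Set $\Xi=1$ at unsaturated instants and $\Xi=H$ at saturated ones. Since $24NK/H=b$,
$$K|f_\mu-Aq_0|\le b\,\Xi V.\tag{8}$$

Let $g_\mu=h_\mu/h_{\mu-1}=8^{r-\mu}$ for $1\le\mu\le m$. From (4),
$$R\dot p_\mu=g_{\mu+1}p_{\mu+1}-Kf_\mu-(r-\mu)\dot R\,p_\mu,\tag{9}$$
where for $\mu=m$ the first term stands for $\zeta_{m+1}/L$, whose norm is at most $1\le V$. We claim that
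$$R\dot V\le(-3+\Xi-\omega\dot R)V\qquad\text{for some }\omega\in[\tfrac12,r].\tag{10}$$
The function $V(t)$ is a maximum of finitely many locally Lipschitz functions. So, almost everywhere, its derivative equals that of any of them which attains the maximum.

*Suppose $V=W(q_0)/b$.* For $\mu=0$, the first term of (9) has norm at most $4\cdot8^mV$, because $|p_1|\le|q_0|+|q_1|\le 4V$ when $m\geq1$. Lemma 11 and (8) give
$$R\dot V\le\big(-Kb+4\cdot8^m/b+\Xi-r\dot R\big)V.$$
As $Kb=8\cdot8^m/b$, (10) follows.

*Suppose $V=3^{-\mu}|q_\mu|$ with $\mu\ge1$.* Subtracting consecutive equations in (9),
$$R\dot q_\mu=-(g_\mu-g_{\mu+1})(q_\mu+p_{\mu-1})+g_{\mu+1}q_{\mu+1}-K(f_\mu-f_{\mu-1})-\dot R\big((r-\mu)q_\mu-p_{\mu-1}\big).$$
For $\mu=m$, we set $g_{m+1}=0$ and the second term stands for $\zeta_{m+1}/L$. The graph dependent term $Aq_0$ cancels in $f_\mu-f_{\mu-1}$, so $K|f_\mu-f_{\mu-1}|\le2\Xi V$ by (8). Take an entry of $q_\mu$ of modulus $3^\mu V$. By (6), the same entry of $p_{\mu-1}$ is at most half as large, and that of $q_{\mu+1}$ is at most three times as large. Hence
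$$R\dot V\le\Big(-\frac{g_\mu-g_{\mu+1}}2+3g_{\mu+1}+1+\Xi-\omega\dot R\Big)V,\qquad|\omega-(r-\mu)|\le\tfrac12.$$
Since $(g_\mu-7g_{\mu+1})/2\ge4$, (10) follows again.

At an unsaturated instant, the bracket in (10) is at most $-2-\dot R/2$ if $\dot R\ge0$, and at most $-1$ if $-1/r\le\dot R<0$. At a saturated instant $\Xi=H\le\dot R/4$, so the bracket is at most $-3-\dot R/4$. This proves item 1. ∎

**Corollary 13.** *Let $t_2\ge t_s$, $R(t_2)>R_\varepsilon$ and $V(t_2)\le B$ with $B\ge1$. Then $R$ reaches $R_\varepsilon$ at a first instant $t_3\in(t_2,\,t_2+3rB^4R(t_2)]$, and $\Omega(t_3)\le3^rBR_\varepsilon$.*

**Proof.** Consider the maximal interval starting at $t_2$ on which $R>R_\varepsilon$. By Lemma 12, $\max\{V,1\}$ does not increase there. While $V\ge1$,
$$\frac{d}{dt}(RV^4)=V^3(\dot RV+4R\dot V)\le-4.$$
This stage lasts at most $B^4R(t_2)/4$, and $R\le B^4R(t_2)$ during it. Afterwards $V\le1$, and $\bar\rho$, which is at most $2B^4R(t_2)$, decreases at rate $1/r$. This gives the bound on $t_3$. On $[t_2,t_3)$, we have $\bar\rho\le2R$, and (6) gives $|\zeta_\mu|\le3^rBLR^{r-\mu}$. Let $t\uparrow t_3$. ∎

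## 6 Convergence of SEDCHO

Corollary 13 is only useful when the scale is not much smaller than the error. The next lemma shows that the opposite situation cannot last, although the agents only sense $\zeta_0$.

**Lemma 14.** *There is $C_1\geq1$ with the following property. If $t_1\ge t_s$, $\tau>R_\varepsilon$ and $R\le\tau$ on $[t_1,t_1+2r\tau]$, then $\Omega(t_1)\le C_1\tau$.*

**Proof.** On this interval $\bar\rho\le2\tau$. Each subinterval $[t_1+2j\tau,\ t_1+(2j+1)\tau]$, $0\le j\le m$, contains an unsaturated instant. Otherwise, by Lemma 10, $R$ would grow on it by at least $4H\tau>\tau$.

At such an instant all $e_i\le8\ell(2\tau)^r$. Connectivity and $\varepsilon\le\ell\tau^r$ then show that $|S_0|$ and $\operatorname{osc}\tilde Y_0$ are $O(L\tau^r)$. Since $\zeta_0$ has zero sum, $|\zeta_0|=O(L\tau^r)$ there.

On the other hand, integrating (4) with (5) gives, on the whole interval,
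$$\zeta_0(t)=\sum_{\mu=0}^m\zeta_\mu(t_1)\frac{(t-t_1)^\mu}{\mu!}+O(L\tau^r).$$
As a function of $(t-t_1)/\tau$, this polynomial is therefore $O(L\tau^r)$ at $m+1$ points of $[0,2r]$ which are at least one unit apart. By Lagrange interpolation, so are its coefficients. Hence $|\zeta_\mu(t_1)|=O(L\tau^{r-\mu})$. ∎

**Proof of Theorem 8.** We first show that there are $C_2,C_3$ such that
$$\text{for every }t_1\ge t_s\text{ there is }t_3\in[t_1,\ t_1+C_2\Omega(t_1)]\text{ with }\Omega(t_3)\le C_3R_\varepsilon.\tag{11}$$
Let $\tau=\Omega(t_1)/(2C_1)$. If $\tau\le R_\varepsilon$, take $t_3=t_1$. Otherwise, Lemma 14 yields $t_2\in[t_1,t_1+2r\tau]$ with $R(t_2)>\tau$. By Lemma 10, $\Omega(t_2)=O(\tau)$. Thus $R(t_2)=O(\tau)$ and $V(t_2)=O(1)$, and Corollary 13 gives (11).

Apply (11) at $t_s$ to obtain $t_*=t_0+O(\Omega(t_0))$ with $\Omega(t_*)\le C_3R_\varepsilon$. Fix $t\ge t_*$ and $a>C_3R_\varepsilon$. If $\Omega(t)>a$, let $t_1$ be the last instant before $t$ at which $\Omega=a$. Since $\Omega\ge a$ on $[t_1,t]$, the instant $t_3$ in (11) lies after $t$. Hence $t-t_1\le C_2a$, and Lemma 10 gives
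$$\Omega(t)\le C_0(1+C_2)a.$$
This bound also holds if $\Omega(t)\le a$. Letting $a\downarrow C_3R_\varepsilon$, we obtain $\Omega(t)=O\big((\varepsilon/L)^{1/r}\big)$ for all $t\ge t_*$, which proves item 2. For $\varepsilon=0$ it gives $\Omega=0$ from $t_*$ on. Together with Lemma 10 on $[t_0,t_*]$, this proves item 1.

In item 3 we have $t_s=t_0$ and $|p_\mu(t_0)|\le b$, so $V(t_0)\le1$. By Lemma 12, $V\le1$ and $\dot{\bar\rho}=-1/r$ until the scales vanish, at time $t_0+r\rho_*$. At that time $\Omega=0$ by Corollary 13. Item 1, applied from that time, shows that $\Omega$ stays at zero. ∎

## 7 Divergence of EDCHO under switching

In this section $m\ge1$, $u_i\equiv0$, and $k_0,\dots,k_m$ are arbitrary positive gains. As in [1], $\lceil0\rfloor^0=[-1,1]$, with one selection per edge. This coincides with the Filippov regularization of (3).

We work with paths on four nodes, with positive integer edge weights $w$ and incidence matrix $D\in\mathbb R^{4\times3}$. Consider
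$$\dot Y_\mu=Y_{\mu+1}-k_\mu G_\mu(Y_0),\qquad G_\mu(\eta)=D\operatorname{diag}(w)\lceil D^T\eta\rfloor^{(m-\mu)/r},\tag{12}$$
with zero-sum vectors $Y_0,\dots,Y_m\in\mathbb R^4$ and $Y_{m+1}=0$.

Suppose that all weights are at most $n_0$. Replace each node by a complete graph on $n_0$ agents, and each edge of weight $w$ by a $w$-regular bipartite graph. The result is a connected unweighted graph. A solution of (12), copied to all agents of each group, gives the outputs of a solution of (3), with the selection $0$ on the edges inside groups. It is thus enough to make (12) diverge with weights bounded independently of the gains.

A *schedule* is a finite sequence of weighted paths, each used for a positive time. System (12) is invariant under the dilation $(t,Y_\mu)\mapsto(\lambda t,\lambda^{r-\mu}Y_\mu)$. Call a nonempty compact set $\mathcal K\not\ni0$ *expanding with weights $n_0$* if the following holds: from each point of $\mathcal K$, some schedule with weights at most $n_0$ has a solution ending in a dilate of $\mathcal K$ with $\lambda\ge2^{1/r}$.

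Concatenating dilated schedules then gives an unbounded solution. Its total duration is infinite, because (12) has at most linear growth, so the switching times do not accumulate. By dilation, its initial state can be made arbitrarily small.

### 7.1 Small first gain

**Lemma 15.** *There is an integer $n_1$, depending only on $m$, such that $\{|Y|=1\}$ is expanding with weights $n_1$ whenever $\max_{\mu\ge1}k_\mu=1$ and $k_0\le1/n_1$.*

**Proof.** Otherwise, take a counterexample, consisting of gains and an initial state, for each value of $n_1$. Pass to a subsequence on which both converge. The limit gains have $k_0=0$ and $k_j=1$ for some $j\ge1$.

For any fixed weighted path and duration, a further subsequence of solutions converges uniformly to a solution of the limit inclusion. This follows from the Arzelà–Ascoli theorem and weak-* compactness of the sign selections. It therefore suffices to steer the limit system to $|Y|>2$ in finitely many phases, whichever solution arises in each phase. The same schedule then contradicts the counterexamples of large index.

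First use any path with unit weights. If $Y_0$ vanished on $[0,1]$, then (12) would force $Y_1,\dots,Y_m$ to vanish as well, whereas $|Y(0)|=1$. So we can stop at a state with $Y_0=\eta\ne0$.

Next give all edges a large weight $w$ for a time $w^{-2/3}$. As long as $|Y_0-\eta|\le1$, we have $Y_\mu=O(w^{1/3})$ for $\mu\ge1$. Since $\dot Y_0=Y_1$, it follows that $Y_0-\eta=O(w^{-1/3})$ throughout this phase. Hence $\eta^TG_j(Y_0)\ge cw$ with $c>0$ independent of $w$, and $\eta^T\dot Y_j\le-cw+O(w^{1/3})$. The final value of $|Y_j|$ tends to infinity with $w$, uniformly over solutions. ∎

### 7.2 Large first gain

Let $\kappa=\max_{\mu\ge1}(k_\mu/k_0)^{1/\mu}$. Substituting $Y_0=\kappa^r\eta$ and $Y_\mu=k_0\kappa^mZ_\mu$ for $\mu\ge1$ turns (12) into
$$\alpha\dot\eta=Z_1-G_0(\eta),\qquad\dot Z_\mu=Z_{\mu+1}-c_\mu G_\mu(\eta)\quad(1\le\mu\le m),\tag{13}$$
where $\alpha=\kappa/k_0$, $c_\mu=k_\mu/(k_0\kappa^\mu)$ and $\max_\mu c_\mu=1$. Write $Z=(Z_1,\dots,Z_m)$.

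**Lemma 16.** *There is an integer $n_2$, depending only on $m$, such that $\mathcal K=\{|Z|=1,\ |\eta|\le13\}$ is expanding for (13) with weights $n_2$ whenever $\alpha\le1/n_2$.*

**Proof.** As before, take counterexamples with $\alpha\to0$, along which $c=(c_1,\dots,c_m)$ and the initial states converge. On a path we can write $Z_\mu=D\sigma_\mu$ uniquely. Up to sign, the entry of $\sigma_\mu$ at an edge is the sum of the entries of $Z_\mu$ on one side of that edge.

By Proposition 17 in Appendix B, in each phase a subsequence converges to a limit in which $G_0(\eta)=Z_1$ at positive times. In that limit, the entries at an edge of weight $w=\omega^m$ obey the scalar equations
$$\dot\sigma_\mu=\sigma_{\mu+1}-c_\mu\omega^\mu\lceil\sigma_1\rfloor^{(m-\mu)/m},\qquad1\le\mu\le m,\quad\sigma_{m+1}=0.\tag{14}$$

It suffices to steer this limit to $|Z|>2$ in finitely many phases. Indeed, dilate its final state so that $|Z|=1$, which preserves $G_0(\eta)=Z_1$. Then $|\sigma_1|\le2$, so $|D^T\eta|\le2^{r/m}\le4$ and $|\eta|\le12$. By continuity, the counterexamples of large index end in a dilate of $\mathcal K$ with $\lambda\ge2^{1/r}$, a contradiction.

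As in Lemma 15, a first phase with unit weights leads to $Z_1\ne0$. There are then two cases.

*Case 1: $c_j>0$ for some $j\ge2$.* Give a large weight to an edge with $\sigma_1\ne0$. In the time $\omega t$, the variables $\xi_\mu=\omega^{1-\mu}\sigma_\mu$ satisfy (14) with $\omega=1$. Their initial value tends to $(\sigma_1,0,\dots,0)$ as $\omega\to\infty$. Near this point the velocity is bounded, and its $j$-th entry has a fixed sign and is bounded away from zero. After a short fixed scaled time, $|\xi_j|\ge c'>0$ for all large $\omega$. Hence $|\sigma_j|\ge c'\omega^{j-1}\to\infty$.

*Case 2: $c=(1,0,\dots,0)$.* This includes $m=1$. Now $Z_2,\dots,Z_m$ do not depend on the graph. Use weights $1$ and $\omega^m$ for a time $\omega^{-1/2}$. As $\omega\to\infty$, (14) shows that $\sigma_1$ changes by $o(1)$ on unit edges, and ends at $o(1)$ on heavy edges.

Write $z=Z_1$, and label the nodes so that $z_1\ne z_4$. Use first the path $1-2-3-4$ with only its middle edge heavy. Then use the path $3-1-4-2$ with only its outer edges heavy. Up to arbitrarily small errors, these two phases act as
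$$z\ \mapsto\ (z_1,\,-z_1,\,-z_4,\,z_4)\ \mapsto\ (z_1-z_4,\ 0,\ 0,\ z_4-z_1).$$
This doubles $z_1-z_4$. With large enough weights, each round therefore multiplies $|z_1-z_4|$ by at least $3/2$, and finitely many rounds give $|Z|>2$. ∎

**Proof of Theorem 9.** Replacing $Y$ by $\gamma Y$ replaces $k_\mu$ by $\gamma^{(\mu+1)/r}k_\mu$. So we may assume $\max_{\mu\ge1}k_\mu=1$. If $k_0\le1/n_1$, Lemma 15 applies.

Otherwise $\kappa\le n_1$ and $\alpha\le n_1^2$. Multiplying all weights by $n_1^2n_2$ is the same as multiplying all gains by that number. This leaves $\kappa$ and $c$ unchanged and makes $\alpha\le1/n_2$, so Lemma 16 applies.

In both cases, (12) has an unbounded solution with weights at most $n_1^2n_2^2$. Take $n=4n_1^2n_2^2$. ∎

## 8 Conclusions

Exact dynamic consensus of any order is achievable in finite time under arbitrary switching among strongly connected graphs, given bounds on the network size and on the high order signal differences. Two broadcast scalars suffice for undirected graphs, and three suffice for directed graphs with known out-degrees. For each $m\ge1$ and a suitable network size, no tuning of EDCHO has this property.

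The gains (2) are worst-case values. For fixed $m$, they are polynomial in $N$ in case (U) and of factorial size in case (D). They have not been optimized or tested numerically. The analysis assumes a fixed set of agents and noise-free links. Whether some other homogeneous protocol can tolerate arbitrary switching with a single scalar remains open.

## Appendix A. Auxiliary results on switching graphs

**Proof of Lemma 11, case (U).** Take $W(y)=\|y\|/\sqrt n$. It is $1$-Lipschitz for $|\cdot|$, and $W(y)\ge|y|/\sqrt n\ge b|y|$. The second smallest Laplacian eigenvalue of a connected graph is at least $2(1-\cos(\pi/n))\ge4/n^2\ge b$ [16]. This gives the decrease.

**Case (D).** We build $W$ from a function of $y$ and a function of $s$.

*Step 1: an ordered average.* Let $T_k=2/(k+2)!$ for $0\le k<n$, $T_n=0$, and $w_k=T_{k-1}-T_k$. Then
$$\tfrac23=w_1>\dots>w_n=T_{n-1}\ge\delta,\qquad\sum_{i>k}w_i=T_k,\qquad w_k=(k+1)T_k\quad(1\le k<n).$$
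Let $\phi(y)$ be the maximum of $w^Ty$ over all permutations of the entries of $w$. It lies between the mean and the maximum of $y$, and $\phi(y)\ge\frac23\max_iy_i+\frac13\min_iy_i$.

Take any maximizing permutation, and label the agents so that agent $k$ has weight $w_k$. Then $y_1\ge\dots\ge y_n$. For a strongly connected graph,
$$-w^TQy=\sum_{k<n}(y_k-y_{k+1})\Big(\sum_{j\le k<i}w_ia_{ij}-\sum_{i\le k<j}w_ia_{ij}\Big)\le-\delta\operatorname{osc}y.\tag{15}$$
Indeed, the first inner sum is at most $kT_k$. The second is at least $w_k=(k+1)T_k$, because some arc enters $\{1,\dots,k\}$. Finally, $T_k\ge\delta$ for $k<n$.

Put $\Phi(y)=\max\{\phi(y),\phi(-y)\}$. It is $1$-Lipschitz, and satisfies $|y|\le3\Phi(y)$ and $|\mathbf 1^Ty|\le n\Phi(y)$.

*Step 2: a function of the surplus.* The seminorm $\psi(p)=\phi(p)+\phi(-p)$ satisfies $\frac13\operatorname{osc}p\le\psi(p)\le\operatorname{osc}p$. The matrix $M^T$ is the matrix $Q$ of the reversed graph, so (15) gives $\psi(e^{-\tau M^T}p)\le e^{-2\delta\tau}\psi(p)$.

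For zero-sum $v$, let $\|v\|_*=\max\{p^Tv:\psi(p)\le1\}$. By duality,
$$|v|\le\tfrac12\|v\|_1\le\|v\|_*\le\tfrac32\|v\|_1,\qquad\|e^{-\tau M}v\|_*\le e^{-2\delta\tau}\|v\|_*.$$
Define $\Psi(s)=\min_\pi\|s-(\mathbf 1^Ts)\pi\|_*$, where $\pi$ ranges over probability vectors. This function is positively homogeneous and $3n$-Lipschitz. The matrix $e^{-\tau M}$ preserves sums and probability vectors, so
$$\Psi(e^{-\tau M}s)\le e^{-2\delta\tau}\Psi(s).\tag{16}$$
For $(y,s)\in E$, a minimizing $\pi$ gives $s=-(\mathbf 1^Ty)\pi+\tilde s$ with $|\tilde s|\le\Psi$. In particular, $|s|\le n\Phi+\Psi$.

*Step 3: combination.* Dots now denote upper right derivatives along $\dot y=-Qy+\beta s$, $\dot s=-Ms+Qy-\beta s$. The function $\Phi$ is a maximum of linear forms. By the symmetry $(y,s)\mapsto(-y,-s)$, it is enough to consider an active form $w^Ty=\phi(y)=\Phi(y)$.

We have $-\mathbf 1^Ty\le-n\Phi+n\operatorname{osc}y$ and $\delta\le w^T\pi\le1$. Hence $w^Ts\le-n\delta\Phi+n\operatorname{osc}y+\Psi$. With (15), (16) and $|Qy|\le n\operatorname{osc}y$, this yields
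$$
\begin{aligned}
\dot\Phi&\le-(\delta-n\beta)\operatorname{osc}y-n\beta\delta\,\Phi+\beta\Psi,\\
\dot\Psi&\le-2\delta\Psi+3n\big(n\operatorname{osc}y+n\beta\Phi+\beta\Psi\big).
\end{aligned}
$$
Let $W=\frac12\big(\Phi+\frac\beta\delta\Psi\big)$. Since $n\beta\le\delta/2$ and $3n^2\beta/\delta\le\delta/2$,
$$2\dot W\le-\frac{n\beta\delta}2\Phi-\frac\beta2\Psi\le-2\beta\delta\,W=-2bW.$$
The Lipschitz constant of $W$ is at most $\frac12(1+3n\beta/\delta)\le1$. Finally,
$$|(y,s)|\le\max\{3\Phi,\ n\Phi+\Psi\}\le\frac{2\delta}\beta W\le\frac Wb,$$
where the last step uses $\delta\le1/3$. ∎

## Appendix B. Auxiliary result on the singular limit

**Proposition 17.** *Fix a weighted path and $T>0$. Consider a sequence of solutions of (13) on $[0,T]$ with $\alpha\to0$, whose coefficients $c$ and initial states converge. Along a subsequence, $Z$ converges uniformly to a function $Z^*$ whose edge variables satisfy (14). Moreover, for each $t\in(0,T]$, $\eta(t)$ converges to the zero-sum vector $\eta^*(t)$ with $G_0(\eta^*(t))=Z_1^*(t)$.*

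**Proof.** On zero-sum vectors, $G_0$ is a strictly monotone homeomorphism. The equation $G_0(\eta)=D\sigma_1$ reads $D^T\eta=\lceil\sigma_1/w\rfloor^{r/m}$ entrywise.

Also, $\eta^TG_0(\eta)\ge c'\|\eta\|^{1+m/r}$ for some $c'>0$. So $\|\eta\|$ decreases whenever $c'\|\eta\|^{m/r}>\|Z_1\|$. Thus $\|\eta(t)\|^{m/r}$, and with it every $G_\mu(\eta(t))$, is $O(1+\sup_{[0,t]}\|Z_1\|)$ uniformly in $\alpha$. By Grönwall's inequality, $\eta$, $Z$ and $\dot Z$ are uniformly bounded. Hence a subsequence of $Z$ converges uniformly to some $Z^*$.

Fix $t>0$ and $a>0$, and write $\eta^*=\eta^*(t)$. By strict monotonicity and compactness, there is $c''>0$ such that
$$(\eta-\eta^*)^T\big(G_0(\eta)-G_0(\eta^*)\big)\ge2c''$$
whenever $\|\eta-\eta^*\|\ge a$ and $\eta$ lies in the bounded range above. On a short fixed interval ending at $t$, and for large indices, $|(\eta-\eta^*)^T(Z_1-Z_1^*(t))|\le c''$. On that interval, $\|\eta-\eta^*\|^2$ decreases at rate at least $2c''/\alpha$ while it exceeds $a^2$. So $\|\eta(t)-\eta^*\|\le a$ for large indices, which proves $\eta(t)\to\eta^*(t)$.

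It remains to pass to the limit in the integral form of the equations for $Z_\mu$. For $\mu<m$, dominated convergence applies. For $\mu=m$, take a weak-* limit of the sign selections. It has values in $[-1,1]$, and equals $\operatorname{sign}\sigma_1$ almost everywhere on the set where $\sigma_1\ne0$. Substituting $D^T\eta^*=\lceil\sigma_1/w\rfloor^{r/m}$ gives (14). ∎
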